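# Robust Variational Bayes When Most Subsets Are Corrupted: A Recursion with the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational median posterior of Madrid Padilla, Fan and Lin splits $n$ observations into $m$ subsets of size $l$. It contracts at the rate of one subset, provided that fewer than a third of the subsets are corrupted. We let each subset pass part of its variational posterior into the prior of the next. For any fraction $\alpha>0$ of clean subsets, and outliers that do not anticipate later data, the squared error becomes that of all clean observations pooled, plus a term of order $\log(1/\alpha)/l$. No entropy condition is needed, and the model may be misspecified. A list of $K$ Wasserstein medians concentrates with exponential probability whenever $\alpha>1/(K+1)$, and one trusted subset reduces the list to a single posterior. The bound is sharp including its constant. In the worst case over models with $M$ elements, under Huber contamination of the subsets and with one trusted subset, the minimax squared Wasserstein risk is asymptotically $1-q^{1/l}$, where $q<\alpha$ solves $\mathrm{KL}(\mathrm{Ber}(\alpha)\Vert\mathrm{Ber}(q))=(\log M)/m$. A more expensive procedure handles fully adaptive outliers.

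## 1 Introduction

Variational Bayes (VB) replaces posterior sampling by optimization, and its contraction rates on clean data are well understood (Alquier and Ridgway, 2020; Zhang and Gao, 2020). Like the posterior it approximates, however, it can be ruined by one outlier.

Minsker et al. (2017) protect a posterior by splitting the sample and taking a median of the subset posteriors. Madrid Padilla et al. (2025) carry this idea over to VB, obtaining the *VM-Posterior* $Q^*$. Their main robustness result assumes a prior mass condition, a bracketing entropy condition, and at most $\kappa m$ outliers with $\kappa<1/3$. Its conclusion is
$$\Pr\Big(d_W(Q^*,\delta_0)>C\big(\varepsilon_l+e^{-n\varepsilon_l^2}\big)\Big)\le e^{-cm},\tag{1}$$
where $\varepsilon_l$ is the rate for a single subset and $d_W(\cdot,\delta_0)$ is the Wasserstein distance to the truth.

Later work on robust posteriors still needs a clean majority. Yan et al. (2025) allow $\kappa<1/2$ and obtain the rate $\kappa l^{-1/2}+n^{-1/2}+l^{-3/4}$ for the mean of a min–max median variational posterior, in smooth parametric models. The results of Minsker and Yao (2025) are also parametric. The variational $\rho$-posteriors of Khribch and Alquier (2026) cover general models, but they do not exploit the subset structure, so their contamination term does not decrease with $l$.

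Outside the Bayesian literature, Qiao and Valiant (2018) and Jain and Orlitsky (2020) learn distributions in total variation from batches of which a minority is corrupted. For a corrupted majority, Charikar et al. (2017) study the two relaxations used below: returning a short list, and consulting a little trusted data. Diakonikolas et al. (2018) identify the list error $\sqrt{\log(1/\alpha)}$ for Gaussian means, and Das et al. (2023) treat linear regression from batches. Peng and Neykov (2026) find the Gaussian minimax rate up to $\kappa=1/2$. To our knowledge, no published result gives posterior contraction in general models under a corrupted majority, or the exact minimax constant for that problem.

Our method has two steps.

- **Recursive fitting.** The subsets are visited once, and each variational posterior is mixed with weight $\gamma$ into the current prior.
- **Aggregation.** The $m$ variational posteriors are reduced to at most $K$ Wasserstein metric medians. For $K=1$ this is the metric median used for the VM-Posterior.

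Our contributions are as follows.

- **Robustness.** The tolerated fraction of corrupted subsets rises from $1/3$ to the optimal $K/(K+1)$ (Theorem 2). With one trusted subset, a single posterior tolerates every fraction below one (Theorem 4).
- **Contraction.** For fixed $\kappa$ and $K$, the squared radius in (1) falls from $\varepsilon_l^2$ to order $\varepsilon_l^2/m+1/l$, and the entropy condition disappears (Corollary 3).
- **Exact optimality.** The underlying oracle inequality (Theorem 1) is asymptotically minimax with its constant, uniformly in the subset size (Theorem 5).

The construction draws on several earlier ideas. With exact untempered posteriors, the update is the predictive recursion of Newton et al. (1998), known in online learning as Soft-Bayes (Orseau et al., 2017). The potential argument comes from the analysis of mixed past posteriors and sleeping experts (Bousquet and Warmuth, 2002; Koolen et al., 2012). Christiano (2016) uses related methods to protect honest users from dishonest ones. Avoiding entropy conditions by tempering the likelihood follows Zhang (2006). We add a variational step that preserves the potential argument, the passage from regret to Wasserstein concentration, and the matching lower bound.

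### 1.1 Outline

Section 2 defines the method and states the oracle inequality. Section 3 gives the robustness results and Section 4 their optimality. Section 5 treats fully adaptive outliers, Section 6 discusses computation, and Section 7 concludes. The proofs are in the appendices.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $\mu[f]=\int f\,d\mu$. The squared Hellinger distance is $h^2(P,P')=1-\int\sqrt{pp'}$. For a probability measure $Q$ and a finite measure $\mu$, we set $\mathrm{KL}(Q\Vert\mu)=Q[\log(dQ/d\mu)]$ if $Q\ll\mu$, and $+\infty$ otherwise. The Bernoulli divergence is
$$\psi(a,q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q},$$
where terms with a zero coefficient are zero. All selections made by a procedure are assumed measurable.

## 2 The Recursive VM-Posterior

### 2.1 Model Setup and Data Partitioning

Let $\{P_\theta:\theta\in\Theta\}$ have jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure. The true law $P_0$ has density $p_0$ and need not belong to the model. We equip $\Theta$ with the metric $\rho(\theta,\theta')=h(P_\theta,P_{\theta'})$, assumed separable, and with a Borel prior $\Pi$.

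Let $d_W$ be the Wasserstein distance of order one for $\rho$. Put $\rho_0(\theta)=h(P_\theta,P_0)$ and let $\delta_0$ be the point mass at $P_0$, which we adjoin to the metric space if necessary. Then
$$d_W(Q,\delta_0)^2=Q[\rho_0]^2\le Q[\rho_0^2].\tag{2}$$

The $n=ml$ observations form subsets $G_1,\dots,G_m$ of size $l$. An unobserved indicator $B_j$ records whether $G_j$ is clean, and $S=\{j:B_j=1\}$.

**Assumption 1 (Contamination).** *There are a filtration $(\mathcal F_j)$, to which $(G_j,B_j)$ is adapted, and constants $\alpha_j\in[0,1]$ such that, for every measurable set $E$,*
$$\Pr(B_j=1,\ G_j\in E\mid\mathcal F_{j-1})=\alpha_jP_0^l(E).$$
*We put $\alpha=m^{-1}\sum_j\alpha_j$ and assume $\alpha>0$.*

Two cases are of particular interest. With *fixed positions*, each $\alpha_j$ is $0$ or $1$, so $S$ is an arbitrary unknown set of size $\alpha m$. Under *Huber contamination*, $\alpha_j=\alpha$ for all $j$.

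A corrupted subset may consist entirely of outliers and may depend on everything that precedes it. It may not reveal later clean data. Independent subsets, as in the median theorem on which (1) rests, satisfy this restriction.

### 2.2 Likelihood Power and Prior Recursion

For a prior $\mu$ and a subset $G$, define the tempered posterior
$$\mu(d\theta\mid G)\propto\prod_{x\in G}p_\theta(x)^{1/2}\,\mu(d\theta).$$
Fix a step size $\gamma\in(0,1)$. Starting from $\Pi_1=\Pi$, let $\widehat Q_j$ be a variational approximation of $\Pi_j(\cdot\mid G_j)$, and set
$$\Pi_{j+1}=(1-\gamma)\Pi_j+\gamma\widehat Q_j .\tag{3}$$
A corrupted subset can reduce the mass near the truth by at most the factor $1-\gamma$. A clean subset increases that mass whenever the current prior explains its data poorly.

### 2.3 Variational Posterior Computation and Contraction Rates

Let $\mathcal Q$ be any variational family, and let $\mathcal C$ be its closed convex hull in total variation. For a tolerance $\tau\ge0$, we take any $\widehat Q_j\in\mathcal C$ such that
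$$\mathrm{KL}(Q\Vert\widehat Q_j)+\mathrm{KL}\big(\widehat Q_j\Vert\Pi_j(\cdot\mid G_j)\big)\le\mathrm{KL}\big(Q\Vert\Pi_j(\cdot\mid G_j)\big)+\tau\quad\text{for all }Q\in\mathcal Q.\tag{4}$$

The minimizer of $\mathrm{KL}(\cdot\Vert\Pi_j(\cdot\mid G_j))$ over $\mathcal C$ qualifies with $\tau=0$. Indeed, if $\mathrm{KL}(\cdot\Vert\nu)$ is finite somewhere on a convex, variation-closed set, then it has a minimizer $\widehat Q$ there, and $\mathrm{KL}(Q\Vert\nu)\ge\mathrm{KL}(Q\Vert\widehat Q)+\mathrm{KL}(\widehat Q\Vert\nu)$ throughout the set (Csiszár, 1975, Theorems 2.1 and 2.2).

We need (4) only for $j\in S$. On a corrupted subset, $\widehat Q_j$ may be any probability measure, so the fit may fail or be falsified. In all cases $\widehat Q_j$ is taken to be $\mathcal F_j$-measurable.

The squared *oracle rate* for $N$ clean observations is the usual quantity
$$\mathcal E(N)=\inf_{Q\in\mathcal Q}\Big\{\tfrac12Q\big[\mathrm{KL}(P_0\Vert P_\theta)\big]+\frac{\mathrm{KL}(Q\Vert\Pi)}N\Big\},$$
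which we assume finite. For $\gamma\le\alpha$, define
$$\Lambda=\log\frac1\alpha+\frac{1-\gamma}\gamma\,\psi\Big(\frac{\alpha-\gamma}{1-\gamma},\alpha\Big),\qquad \Delta=\mathcal E(\gamma n)+\frac{\Lambda+\tau}l .\tag{5}$$

**Theorem 1.** *Suppose that Assumption 1 holds and that $\gamma\le\alpha$. Then*
$$\frac1{\alpha m}\,\mathbb E\sum_{j\in S}\widehat Q_j[\rho_0^2]\le1-e^{-\Delta}\le\Delta,\qquad\text{and}\qquad\Lambda\le\log\frac1\alpha+\frac{\gamma(1-\alpha)}{\alpha(1-\gamma)} .$$

The procedure needs only a lower bound on $\alpha$. The choice $\gamma=\alpha/2$ gives
$$\Delta\le2\,\mathcal E(\alpha n)+\frac{2\log(1/\alpha)+\tau}l .\tag{6}$$
Up to the factor two, the first term is the bound available to a statistician who is told which subsets are clean and pools them. The second term involves neither the dimension nor the complexity of the model.

### 2.4 Aggregation Step

Fix an integer $K\ge1$ and let $a=\lfloor m/(K+1)\rfloor+1$. Among the measures $\widehat Q_j$ not yet removed, counted with multiplicity, find a smallest $d_W$-ball that is centered at one of them and contains at least $a$ of them. Report its center and remove $a$ of its members, including the center. Repeat until fewer than $a$ measures remain.

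Since $(K+1)a>m$, at most $K$ measures are reported. We denote them by $Q^*_1,Q^*_2,\dots$ and call them the *recursive VM-Posteriors*.

## 3 Robustness of the Recursive VM-Posterior

The next theorem converts the average guarantee of Theorem 1 into a guarantee for the reported list.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\gamma\le\min(\alpha,1/2)$. Let $s>m/(K+1)$ be an integer, and put*
$$b=s-\Big\lfloor\frac m{K+1}\Big\rfloor,\qquad \bar r^2=\mathcal E(\gamma n)+\frac{\log(1/\alpha)+3+\tau}l .$$

*(a) We have*
$$\mathbb E\Big[\mathbf 1_{\{|S|\ge s\}}\min_kd_W(Q_k^*,\delta_0)^2\Big]\le\frac{9\alpha m}b\,\Delta .$$

*(b) For every $R>0$,*
$$\Pr\Big(|S|\ge s,\ \min_kd_W(Q_k^*,\delta_0)>3R\bar r\Big)\le\Big(\frac{e\,\alpha m}{bR^2}\Big)^{b}.$$

With fixed positions one takes $s=\alpha m$, and the event $|S|\ge s$ is certain. Under Huber contamination one may take $s=\lceil\alpha m/2\rceil$ and $K=\lceil4/\alpha\rceil$. Then $b\ge\alpha m/4$ and $\Pr(|S|<s)\le e^{-\alpha m/8}$.

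For a direct comparison with (1), recall the prior mass condition of Madrid Padilla et al. (2025, Assumption 1). It asks that some $Q\in\mathcal Q$ satisfy
$$\mathrm{KL}(Q\Vert\Pi)+m\,Q\big[\mathrm{KL}(P_0^l\Vert P_\theta^l)\big]\le\mathfrak c\,l\varepsilon_l^2 .\tag{7}$$

**Corollary 3.** *Suppose that (7) holds and that Assumption 1 holds with fixed positions. Let at most $\kappa m$ subsets be corrupted, where $g=K/(K+1)-\kappa>0$. Take $\gamma=1/(K+1)$ and $\tau\le1$. Then, for every $R>0$,*
$$\Pr\bigg(\min_kd_W(Q_k^*,\delta_0)>3R\sqrt{\frac{(K+1)\mathfrak c\,\varepsilon_l^2}m+\frac{4+\log(K+1)}l}\bigg)\le\Big(\frac e{gR^2}\Big)^{gm}.$$

The bound (1) is stated for $l\varepsilon_l^2\ge1$. Thus, for fixed $\kappa$ and $K$, the squared radius improves by a factor of order $\min(m,l\varepsilon_l^2)$. Any prescribed exponent $c$ in (1) is reached by enlarging the constant $R$.

The threshold $K/(K+1)$ cannot be raised. Divide the subsets into $K+1$ equal groups and generate them from $K+1$ well-separated parameters. Any of the groups could be the clean one, and a list of $K$ measures misses at least one of the parameters.

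A single trusted subset resolves this ambiguity.

**Theorem 4.** *Suppose that Assumption 1 holds and that $\gamma\le\alpha$.*

*(a) Let $G_0\sim P_0^l$ be independent of $\mathcal F_m$. Put $\bar\Pi=m^{-1}\sum_{j=1}^m\Pi_j$, and let $\widehat Q_0$ minimize $\mathrm{KL}(\cdot\Vert\bar\Pi(\cdot\mid G_0))$ over $\mathcal C$. Then*
$$\mathbb E\,\widehat Q_0[\rho_0^2]\le1-e^{-\Delta-\chi/l},\qquad\chi=\frac1{\alpha m}\sum_{j=1}^m\alpha_j\log\frac{\alpha_j}\alpha .$$
*Here $\chi\le\log(1/\alpha)$ always, and $\chi=0$ under Huber contamination.*

*(b) Let $J_1,\dots,J_K$ be independent and uniform on $[m]$, independently of $\mathcal F_m$. For every $\zeta\in(0,1)$,*
$$\mathbb E\min_k\widehat Q_{J_k}[\rho_0^2]\le\frac{1-e^{-\Delta}}{1-\zeta}+e^{-(1-\zeta)\alpha K}+e^{-\zeta^2\alpha m/2}.$$

For example, in a $d$-dimensional model with $\mathcal E(N)\lesssim d\log(eN)/N$, part (a) with $\gamma=\alpha/2$ and $\tau=0$ gives squared error of order at most
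$$\frac{d\log(en)}{\alpha n}+\frac{\log(1/\alpha)}l .$$
The trusted subset may therefore be much smaller than $d$. Part (b) shows that a longer list nearly attains the bound of Theorem 1 without trusted data.

## 4 Exact Minimax Risk

We now show that the quantity $\Delta$ in (5) is sharp. For $\alpha\in(0,1)$ and an integer $M\ge2$, define $q\in(0,\alpha)$ and $r^*$ by
$$\psi(\alpha,q)=\frac{\log M}m,\qquad r^*=1-q^{1/l}.\tag{8}$$

**Theorem 5.** *Consider Huber contamination with clean fraction $\alpha$, together with one trusted subset.*

*(a) In any model with $M$ elements, take $\Pi$ uniform, $\mathcal Q$ the point masses, $\tau=0$ and $\gamma=(\alpha-q)/(1-q)$. For every $P_0$ in the model and every contamination,*
$$\mathbb E\,d_W(\widehat Q_0,\delta_0)^2\le r^*.$$

*(b) Let $\zeta\in(0,1/7)$ and $K\ge1$. Suppose that $\alpha m\ge4\zeta^{-3}$ and $\log M\ge4\zeta^{-3}\log(eK/\alpha)$. There is a model with $M$ elements that has the following property. For every procedure, possibly randomized, that maps $(G_0,\dots,G_m)$ to $K$ probability measures $Q_k$ on $\Theta$, some $P_0$ in the model and some contamination with independent subsets give*
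$$\mathbb E\min_kd_W(Q_k,\delta_0)^2\ge(1-7\zeta)\,r^*.$$

Hence the minimax risk, in the worst case over models of size $M$, is $(1+o(1))r^*$ whenever $\alpha m\to\infty$ and $\log M/\log(e/\alpha)\to\infty$. No relation between $l$, $m$ and $M$ is otherwise required. The lower bound applies to procedures with simultaneous access to all the data, so a single pass loses nothing. The optimal $\gamma$ is the betting fraction of Kelly (1956) for an event of probability $\alpha$ priced at $q$.

Formula (8) describes estimation and contamination together. As $\alpha\to1$ it tends to $1-M^{-1/n}$, and as $(\log M)/m\to0$ it tends to $1-\alpha^{1/l}$. Since $\psi(\alpha,q)\le\alpha\log(\alpha/q)$, we always have
$$r^*\ge(1-e^{-1})\min\Big\{1,\ \frac{\log M}{\alpha n}+\frac{\log(1/\alpha)}l\Big\}.$$
Thus both the pooled rate and the term $\log(1/\alpha)/l$ in (6) are necessary. These are worst-case statements. Smooth parametric models allow a smaller contamination term when $\kappa$ is small (Yan et al., 2025).

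A sharper analysis of separately computed posteriors could not give these rates. Take the model of Appendix D with $p^l=M^{-1/2}$, the uniform prior and no outliers. Whatever the likelihood power, each subset posterior is uniform on $1+\mathrm{Bin}(M-1,M^{-1/2})$ points. Outside an event of probability $me^{-\sqrt M/8}$, every mixture of these posteriors gives the truth mass at most $2/\sqrt M$. For large $M$, its squared error is then of order $\min\{1,(\log M)/l\}$.

## 5 Fully Adaptive Outliers

At a higher computational cost, one can dispense with both Assumption 1 and the convex hull, and allow outliers in every subset. Suppose that an adversary inspects $n$ independent draws from $P_0$ and then alters them. We require only that at least $s>m/(K+1)$ subsets each contain at most $\eta l$ altered observations. Put
$$t=\Big\lceil\frac{s\{(K+1)s-m\}}{Km}\Big\rceil,\qquad N=tl .$$

We fit each union of $t$ subsets with the bounded contrast of Baraud and Birgé (2018), in a variational min–max form like that of Khribch and Alquier (2026). With $0/0=0$, let
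$$\varphi(x;\theta,\theta')=\frac{\sqrt{p_{\theta'}(x)}-\sqrt{p_\theta(x)}}{\sqrt{p_{\theta'}(x)}+\sqrt{p_\theta(x)}}.$$
For $T\subseteq[m]$ with $|T|=t$, and $Q,Q'\in\mathcal Q$ of finite divergence from $\Pi$, define
$$\Gamma_T(Q,Q')=\frac1N\sum_{j\in T}\sum_{x\in G_j}(Q\otimes Q')[\varphi(x;\cdot,\cdot)]+\frac{24}N\big\{\mathrm{KL}(Q\Vert\Pi)-\mathrm{KL}(Q'\Vert\Pi)\big\}.$$
Let $\widehat Q_T$ minimize $\sup_{Q'}\Gamma_T(\cdot,Q')$ to within $1/N$.

The aggregation step extends as follows, in the spirit of resilience arguments (Steinhardt et al., 2018). Call a set $I\subseteq[m]$ of size $s$ *available* if it shares fewer than $t$ indices with every set selected so far. Among available sets $I$ and their $t$-element subsets $T_0$, select a pair minimizing
$$\max_{T\subseteq I,\,|T|=t}d_W(\widehat Q_{T_0},\widehat Q_T),$$
and report $\widehat Q_{T_0}$. Repeat until no set is available. Section 2.4 is the case of set size $a$ and $t=1$.

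**Theorem 6.** *At most $K$ measures $Q_k^*$ are reported. There is a universal constant $C$ such that, for every $z>0$, with probability at least $1-e^{-z}$,*
$$\min_kd_W(Q_k^*,\delta_0)^2\le C\bigg[\inf_{Q\in\mathcal Q}\Big\{Q[\rho_0^2]+\frac{\mathrm{KL}(Q\Vert\Pi)}N\Big\}+\eta+\frac{\log(em/t)}l+\frac zN\bigg].$$

The infimum is at most $\mathcal E(N)$ because $2h^2\le\mathrm{KL}$. For fixed $s/m$ and $K$ we have $N\asymp n$. Taking $\eta=0$ and $z\asymp m$ therefore recovers the radius and exponential confidence of Corollary 3, up to constants, for every variational family and arbitrary outliers.

## 6 Computation

The recursion (3) uses $m$ variational fits, each of which reads $l$ observations. The aggregation in Section 2.4 needs only the pairwise Wasserstein distances.

Condition (4) does not involve the normalizing constant of the posterior. When the integrals are finite, it reads
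$$\sup_{Q\in\mathcal Q}\big\{\widehat Q_j[f_j]-Q[f_j]\big\}\le\tau,\qquad f_j(\theta)=\log\frac{d\widehat Q_j}{d\Pi_j}(\theta)-\frac12\sum_{x\in G_j}\log p_\theta(x).$$
The left side is the Frank–Wolfe duality gap, which serves as a stopping rule in boosting variational inference (Locatello et al., 2018). One may add mixture components from $\mathcal Q$ until the gap falls below $\tau$, and $\tau=1$ suffices for Corollary 3. For finite $\mathcal Q$, each fit is a convex program over a simplex. In Theorem 5(a), the whole procedure takes $O(nM)$ likelihood evaluations.

We do not bound the number of mixture components for general $\mathcal Q$. The fits are also sequential, whereas those of the original VM-Posterior can run in parallel. The procedure of Section 5 requires $\binom mt$ fits and a combinatorial search.

## 7 Conclusion and Future Direction

Passing part of each variational posterior to the next subset lets the clean subsets pool their information without being identified. This extends the VM-Posterior to a corrupted majority, removes its entropy condition, and attains the exact worst-case minimax risk for finite models under Huber contamination.

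Our results concern concentration, and we make no claim about the coverage of credible sets. We also leave open the exact constant against fully adaptive outliers, and the identification of models in which few mixture components suffice for (4).

## Appendix A. Proof of Theorem 1

Fix $Q^\circ\in\mathcal Q$ for which
$$D=\mathrm{KL}(Q^\circ\Vert\Pi),\qquad A=\tfrac12Q^\circ\big[\mathrm{KL}(P_0\Vert P_\theta)\big]$$
are finite. For a clean subset $G$, put
$$L_G(\theta)=\prod_{x\in G}\sqrt{\frac{p_\theta(x)}{p_0(x)}},\qquad Y(G)=-Q^\circ[\log L_G].$$
Also let $u=-\log(1-\rho_0^2)$, so that $u\ge\rho_0^2$.

Define the potential $\Phi_j=\mathrm{KL}(Q^\circ\Vert\Pi_j)$. Since $\Pi_j\ge(1-\gamma)^m\Pi$, it is bounded by a finite constant. By Assumption 1, given $\mathcal F_{j-1}$ and $B_j=1$, the prior $\Pi_j$ is fixed and $G_j\sim P_0^l$. Thus Lemma 8 applies conditionally. For $j\in S$, write
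$$Y_j=Y(G_j),\qquad Z_j=Z(\Pi_j,G_j),\qquad F_j=\mathrm{KL}(\widehat Q_j\Vert L_{G_j}\Pi_j),$$
with $Z$ as in that lemma. We obtain
$$l\,\widehat Q_j[u]\le F_j+\log Z_j .\tag{9}$$

Apply (4) with $Q=Q^\circ$. The normalizing constant cancels, and Lemma 8 gives
$$\mathrm{KL}(Q^\circ\Vert\widehat Q_j)\le\Phi_j+Y_j+\tau-F_j .\tag{10}$$
In particular $-\log Z_j\le F_j\le\Phi_j+Y_j+\tau$, so $B_jF_j$ is integrable.

Let $\beta=\gamma/\alpha\in(0,1]$. Apply Lemma 7(b) to the mixture (3), writing $Q^\circ$ first as $(1-\beta)Q^\circ+\beta Q^\circ$ and then with weights $(1,0)$. This gives the two inequalities
$$\Phi_{j+1}\le(1-\beta)\Phi_j+\beta\,\mathrm{KL}(Q^\circ\Vert\widehat Q_j)+\psi(\beta,\gamma),\qquad\Phi_{j+1}\le\Phi_j+\psi(0,\gamma).$$
Given $I\subseteq S$, use the first together with (10) for $j\in I$, and the second for $j\notin I$. Since $\Phi_1=D$ and $\Phi_{m+1}\ge0$, summation shows that, almost surely and simultaneously for all $I\subseteq S$,
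$$\sum_{j\in I}(F_j-Y_j-\tau)\le\frac{D+|I|\,\psi(\beta,\gamma)+(m-|I|)\,\psi(0,\gamma)}\beta .\tag{11}$$

Expanding the definitions gives
$$\alpha\psi(\beta,\gamma)+(1-\alpha)\psi(0,\gamma)=\gamma\log\frac1\alpha+(\alpha-\gamma)\log\frac{\alpha-\gamma}{\alpha(1-\gamma)}+(1-\alpha)\log\frac1{1-\gamma}=\gamma\Lambda .$$
Take $I=S$ in (11), and use $\mathbb E|S|=\alpha m$ and $\mathbb E[B_jY_j]=\alpha_jlA$. It follows that
$$\frac1{\alpha m}\mathbb E\sum_{j\in S}F_j\le l\Delta^\circ,\qquad\Delta^\circ=A+\frac D{\gamma n}+\frac{\Lambda+\tau}l .\tag{12}$$

Moreover, $\mathbb E[B_j\log Z_j]\le\mathbb E[B_j(Z_j-1)]\le0$. By (9) and (12), the mean of $u$ under the probability measure $(\alpha m)^{-1}\mathbb E\sum_{j\in S}\widehat Q_j$ is at most $\Delta^\circ$. Since $\rho_0^2=1-e^{-u}$, Jensen's inequality bounds the mean of $\rho_0^2$ by $1-e^{-\Delta^\circ}$. Taking the infimum over $Q^\circ$ proves the first claim.

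For $\alpha<1$, the bound on $\Lambda$ follows from $\psi(x,\alpha)\le(x-\alpha)^2/\{\alpha(1-\alpha)\}$. For $\alpha=1$ we have $\Lambda=0$. $\blacksquare$

## Appendix B. Proofs of Theorem 2 and Corollary 3

Note that $b=s-a+1\ge1$.

*Part (a).* If $|S|\ge s$, the $a$-th smallest of the numbers $\widehat Q_j[\rho_0^2]$, $j\in S$, is at most $b^{-1}\sum_{j\in S}\widehat Q_j[\rho_0^2]$. Apply (2), Lemma 9 and Theorem 1.

*Part (b).* Keep the notation of Appendix A. Since $\beta\ge\gamma$ and $\gamma\le1/2$, we have $\psi(\beta,\gamma)\le\beta\log(1/\alpha)$ and $\psi(0,\gamma)\le2\gamma$. Define
$$H=\frac{\alpha D}\gamma+2\alpha m,\qquad W_j=Y_j^++\log^+Z_j+\tau+\log\frac1\alpha\quad(j\in S),$$
and put $W_j=0$ for $j\notin S$. By (9) and (11),
$$l\sum_{j\in I}\widehat Q_j[\rho_0^2]\le H+\sum_{j\in I}W_j\qquad\text{for all }I\subseteq S.\tag{13}$$
Lemma 8 and the inequality $\log^+x\le x/e$ give
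$$\mathbb E[W_j\mid\mathcal F_{j-1}]\le\alpha_jw,\qquad w=lA+1+\tau+\log(1/\alpha).$$

Let $y=lR^2\bar r^2$. Call $j\in S$ *bad* if $l\widehat Q_j[\rho_0^2]>y$, and let $U$ be the number of bad indices. Apply (13) to the bad indices with $W_j<y$. Each remaining bad index has $\min(W_j/y,1)=1$. Therefore
$$U\le\frac Hy+\sum_{j=1}^m\min(W_j/y,1).$$

For $\lambda>0$ and $v\in[0,1]$ we have $e^{\lambda v}\le1+(e^\lambda-1)v$. Successive conditioning, together with $\lambda\le e^\lambda-1$, yields
$$\mathbb Ee^{\lambda U}\le\exp\Big\{(e^\lambda-1)\frac{H+\alpha mw}y\Big\}.$$
The variable $U$ does not depend on $Q^\circ$, and the infimum of $H+\alpha mw$ over $Q^\circ$ is $\alpha ml\bar r^2$. Hence $\mathbb Ee^{\lambda U}\le\exp\{(e^\lambda-1)\omega\}$ with $\omega=\alpha m/R^2$.

If $b>\omega$, Markov's inequality with $e^\lambda=b/\omega$ gives $\Pr(U\ge b)\le(e\omega/b)^b$. If $b\le\omega$, this bound is trivial. On the event $\{|S|\ge s,\ U<b\}$, at least $a$ of the measures $\widehat Q_j$ lie within $R\bar r$ of $\delta_0$. Lemma 9 completes the proof. $\blacksquare$

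*Proof of Corollary 3.* We have $\alpha\ge1-\kappa>\gamma$ and $\gamma\le1/2$. Condition (7) implies $\mathcal E(\gamma n)\le\mathfrak c\,\varepsilon_l^2/(\gamma m)$, so $\bar r$ is at most the square root in the statement. Apply Theorem 2(b) with $s=\alpha m$, for which $b\ge gm$. This gives the claim when $gR^2\ge e$, and otherwise the claim is trivial. $\blacksquare$

## Appendix C. Proof of Theorem 4

*Part (a).* Let $V(\mu,G)=\inf_{Q\in\mathcal C}\mathrm{KL}(Q\Vert L_G\mu)$. By Lemma 8,
$$-\log Z(\mu,G)\le V(\mu,G)\le\mathrm{KL}(Q^\circ\Vert\mu)+Y(G),$$
so the expectations below are finite.

Put $w_j=\alpha_j/(\alpha m)$, so that $\chi=\sum_jw_j\log(mw_j)$. Convexity of $\mathcal C$ and Lemma 7(b) give
$$V(\bar\Pi,G_0)\le\sum_jw_jV(\Pi_j,G_0)+\chi .$$
By Assumption 1 and the independence of $G_0$,
$$\alpha_j\,\mathbb EV(\Pi_j,G_0)=\mathbb E[B_jV(\Pi_j,G_j)]\le\mathbb E[B_jF_j].$$
Thus (12) implies $\mathbb EV(\bar\Pi,G_0)\le l\Delta^\circ+\chi$.

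The measure $\widehat Q_0$ attains $V(\bar\Pi,G_0)$. Lemma 8, applied conditionally on $\mathcal F_m$, therefore gives $\mathbb E\widehat Q_0[u]\le\Delta^\circ+\chi/l$. Conclude by Jensen's inequality and by taking the infimum over $Q^\circ$.

*Part (b).* Under Assumption 1 the $B_j$ are independent Bernoulli variables. Chernoff's bound gives $\Pr(|S|<(1-\zeta)\alpha m)\le e^{-\zeta^2\alpha m/2}$.

Condition on $\mathcal F_m$ and suppose that $|S|\ge(1-\zeta)\alpha m$. The probability that no $J_k$ lies in $S$ is at most $e^{-(1-\zeta)\alpha K}$. Otherwise, the first $J_k$ in $S$ is uniform on $S$, and its expected loss is at most
$$\frac1{(1-\zeta)\alpha m}\sum_{j\in S}\widehat Q_j[\rho_0^2].$$
The claim follows from Theorem 1 and $\rho_0\le1$. $\blacksquare$

## Appendix D. Proof of Theorem 5

*Part (a).* We have $0<\gamma\le\alpha$ and
$$\frac{\alpha-\gamma}{1-\gamma}=q,\qquad\alpha-(1-\gamma)q=\gamma,\qquad(1-\gamma)(1-q)=1-\alpha .$$
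The last two identities give $\psi(\alpha,q)+(1-\gamma)\psi(q,\alpha)=\gamma\log(\alpha/q)$. Choosing the point mass at $P_0$ shows that $\mathcal E(\gamma n)\le(\log M)/(\gamma n)$. Hence
$$l\Delta\le\frac{\psi(\alpha,q)+(1-\gamma)\psi(q,\alpha)}\gamma+\log\frac1\alpha=\log\frac1q .$$
Now apply (2) and Theorem 4(a), with $\chi=0$.

*Part (b).* We use a truncated change of measure, as in converses for channel coding (Verdú and Han, 1994).

**Step 1: the model.** Put $D=\log M$. Define $q'\in(0,\alpha)$ by $m\psi(\alpha,q')=(1-3\zeta)D$, and let $p=(q')^{1/l}$.

The function $v\mapsto\psi(\alpha,e^{-v})$ is convex and increases from $0$ on $[\log(1/\alpha),\infty)$. Its inverse is positive and concave, and so is the composition of this inverse with $v\mapsto1-e^{-v/l}$. Consequently
$$1-p\ge(1-3\zeta)r^*.\tag{14}$$

Let $\nu$ be the law of $M$ independent Bernoulli$(p)$ coordinates. For $i\in\Theta=[M]$, let $P_i$ be $\nu$ conditioned on coordinate $i$ being one. For $i\ne i'$ we have $h^2(P_i,P_{i'})=1-p$. When $P_0=P_i$, every probability measure $Q$ on $\Theta$ therefore satisfies
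$$d_W(Q,\delta_0)=\sqrt{1-p}\,\big(1-Q(\{i\})\big).\tag{15}$$

**Step 2: the contamination.** Let $E_i$ be the event that coordinate $i$ equals one in all $l$ observations of a subset. Then $\nu^l(E_i)=q'$ and $P_i^l=\nu^l(\cdot\mid E_i)$.

When the truth is $P_i$, draw the corrupted subsets independently from $\nu^l(\cdot\mid E_i^c)$. Let $\mathbb P_i$ be the resulting law of $(G_0,\dots,G_m)$, and let $\mathbb P_*=(\nu^l)^{m+1}$. Then
$$\frac{d\mathbb P_i}{d\mathbb P_*}=\frac{\mathbf 1_{E_i}(G_0)}{q'}\exp\Big(\sum_{j=1}^m\xi_j\Big).$$
Under $\mathbb P_i$ the $\xi_j$ are independent. Each equals $x_1=\log(\alpha/q')>0$ with probability $\alpha$, and $\log\{(1-\alpha)/(1-q')\}<0$ otherwise.

**Step 3: the size of the likelihood ratio.** Let $\phi(x)=e^{-x}-1+x\ge0$. Since $\mathbb E_ie^{-\xi_1}=1$,
$$\mathbb E_i\phi(\xi_1)=\mathbb E_i\xi_1=\psi(\alpha,q')\le D/m .$$
In particular $x_1\le1+\phi(x_1)\le1+D/(\alpha m)$.

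We have $x^2\le2\phi(x)$ for $x\le0$ and $x^2\le(2+x)\phi(x)$ for $x\ge0$. The latter is equivalent to $(2+x)e^{-x}-2+x\ge0$, which follows by differentiation. By the hypotheses on $D$ and $\alpha m$,
$$\mathrm{Var}_i\Big(\sum_j\xi_j\Big)\le(2+x_1)D\le3D+\frac{D^2}{\alpha m}\le\zeta^3D^2 .$$
The sum has mean $(1-3\zeta)D$. By Chebyshev's inequality, with $\mathbb P_i$-probability at least $1-\zeta$,
$$\frac{d\mathbb P_i}{d\mathbb P_*}\le\lambda:=\frac{e^{(1-2\zeta)D}}{q'} .$$
Since $\log(1/q')=\log(1/\alpha)+x_1$, we also have
$$\frac{\lambda K}M\le\exp\Big\{-2\zeta D+\log\frac{eK}\alpha+\frac D{\alpha m}\Big\}\le e^{-\zeta D}\le\zeta .$$

**Step 4: conclusion.** For any procedure,
$$\frac1M\sum_{i=1}^M\mathbb E_i\max_kQ_k(\{i\})\le\zeta+\frac\lambda M\,\mathbb E_*\sum_{k=1}^K\sum_{i=1}^MQ_k(\{i\})\le2\zeta .$$
Choose $i$ for which the expectation on the left is at most $2\zeta$. By (15), Jensen's inequality and (14), the risk at $P_i$ is at least
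$$(1-2\zeta)^2(1-3\zeta)r^*\ge(1-7\zeta)r^*.\qquad\blacksquare$$

## Appendix E. Proof of Theorem 6

Consider $K+1$ subsets of $[m]$, each of size $s$, and let $d_j$ count those that contain $j$. The sum of their intersection sizes over ordered pairs of distinct labels is
$$\sum_jd_j(d_j-1)\ge(K+1)s\Big\{\frac{(K+1)s}m-1\Big\}.$$
Two of the sets therefore share at least $t$ indices. Hence at most $K$ measures are reported.

Baraud and Birgé (2018, Proposition 3) prove that, for $X\sim P_0$,
$$\mathbb E\varphi(X;\theta,\theta')\le4\rho_0^2(\theta)-\tfrac38\rho_0^2(\theta'),\qquad\mathbb E\varphi^2(X;\theta,\theta')\le3\sqrt2\,\{\rho_0^2(\theta)+\rho_0^2(\theta')\}.$$
Since $|\varphi|\le1$ and $e^v\le1+v+v^2$ for $v\le1$,
$$\mathbb Ee^{\varphi(X;\theta,\theta')/24}\le\exp\Big\{\frac{5\rho_0^2(\theta)-\rho_0^2(\theta')/6}{24}\Big\}.$$

Fix $Q^\circ\in\mathcal Q$ within $1/N$ of the infimum in the theorem. For each $T$, sum over its $N$ unaltered observations to define
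$$f_T(\theta')=\frac1{24}\Big\{\sum_XQ^\circ[\varphi(X;\cdot,\theta')]-5NQ^\circ[\rho_0^2]+\frac N6\rho_0^2(\theta')\Big\}.$$
Jensen's inequality and independence give $\mathbb E\,\Pi[e^{f_T}]\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$,
$$\log\Pi[e^{f_T}]\le z':=z+t\log(em/t)\qquad\text{for all }T.$$

Work on this event. Let $I^\circ$ index $s$ subsets that each have at most $\eta l$ alterations, and take $T\subseteq I^\circ$. The alterations change $\Gamma_T$ by at most $2\eta$. Lemma 7(a) therefore gives, for every $Q'$,
$$\Gamma_T(Q^\circ,Q')\le\Omega-\tfrac16Q'[\rho_0^2],\qquad\Omega=5Q^\circ[\rho_0^2]+2\eta+\frac{24\{\mathrm{KL}(Q^\circ\Vert\Pi)+z'\}}N .$$
By antisymmetry of $\Gamma_T$ and the definition of $\widehat Q_T$,
$$\tfrac16\widehat Q_T[\rho_0^2]-\Omega\le\Gamma_T(\widehat Q_T,Q^\circ)\le\sup_{Q'}\Gamma_T(Q^\circ,Q')+\frac1N\le\Omega+\frac1N .$$
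Thus $d_W(\widehat Q_T,\delta_0)^2\le12\Omega+6/N$ for all $T\subseteq I^\circ$. The result follows from Lemma 9 and $1/N\le\log(em/t)/l$. $\blacksquare$

## Appendix F. Auxiliary Lemmas

The first lemma records the Donsker–Varadhan and log-sum inequalities, both standard.

**Lemma 7.** *Let $Q,Q_i$ be probability measures and $\mu,\mu_i$ finite nonzero measures.*

*(a) If $f$ is bounded below, then $Q[f]\le\mathrm{KL}(Q\Vert\mu)+\log\mu[e^f]$.*

*(b) For probability vectors $w$ and $v$,*
$$\mathrm{KL}\Big(\sum_iw_iQ_i\,\Big\Vert\sum_iv_i\mu_i\Big)\le\sum_iw_i\Big\{\mathrm{KL}(Q_i\Vert\mu_i)+\log\frac{w_i}{v_i}\Big\}.$$

**Lemma 8.** *In the notation of Appendix A, let $G\sim P_0^l$, and let $\mu$ be a fixed probability measure with $\mathrm{KL}(Q^\circ\Vert\mu)<\infty$. Put*
$$Z(\mu,G)=\int_{\{u<\infty\}}e^{lu}L_G\,d\mu .$$
*Then $\mathbb EZ(\mu,G)\le1$, $\mathbb EY(G)=lA$ and $\mathbb EY(G)^+\le lA+1/e$. Almost surely, $0<\mu[L_G]<\infty$,*
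$$\mathrm{KL}(Q^\circ\Vert L_G\mu)=\mathrm{KL}(Q^\circ\Vert\mu)+Y(G),$$
*and every probability measure $Q$ satisfies*
$$l\,Q[u]\le\mathrm{KL}(Q\Vert L_G\mu)+\log Z(\mu,G).$$

*Proof.* For each $\theta$ we have $\mathbb EL_G(\theta)=e^{-lu(\theta)}\le1$. Fubini's theorem gives $\mathbb EZ\le1$ and $\mathbb E\mu[L_G]\le1$. It also shows that, almost surely, $L_G\mu$ gives no mass to $\{u=\infty\}$.

Since $\log^+x\le x/e$, we have $\mathbb EQ^\circ[\log^+L_G]\le1/e$. Also $-\mathbb E\log L_G(\theta)=\frac l2\mathrm{KL}(P_0\Vert P_\theta)$. Hence $\log L_G$ is integrable for $P_0^l\otimes Q^\circ$, and the claims about $Y$ follow.

In particular, almost surely $L_G>0$ holds $Q^\circ$-almost everywhere. Since $Q^\circ\ll\mu$, this gives $\mu[L_G]>0$ and the divergence identity. The last inequality is Lemma 7(a) with $f=lu$ and reference measure $L_G\mu$. $\blacksquare$

**Lemma 9.** *Consider the aggregation rule of Section 5 with any set size $s$ and any $1\le t\le s$, which includes the rule of Section 2.4. Suppose that some $I^\circ$ of size $s$ satisfies $d_W(\widehat Q_T,\delta_0)\le r$ for all its $t$-element subsets $T$. Then a reported measure lies within $3r$ of $\delta_0$.*

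*Proof.* The rule does not stop while $I^\circ$ is available. Consider the first selected pair $(I,T_0)$ with $|I\cap I^\circ|\ge t$. At that stage $I^\circ$ was available and had radius at most $2r$, so the selected pair has radius at most $2r$. For a $t$-element set $T\subseteq I\cap I^\circ$,
$$d_W(\widehat Q_{T_0},\delta_0)\le d_W(\widehat Q_{T_0},\widehat Q_T)+d_W(\widehat Q_T,\delta_0)\le3r.\qquad\blacksquare$$
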